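\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\JS}{\mathit{JS}}
\newcommand{\IJS}{I_{\JS}}
\newcommand{\SJS}{\Sigma_{\JS}}
\newcommand{\gen}{\overline{\mathrm{gen}}}

\begin{document}
\title{Jensen-Shannon Information of Noiseless Learning Algorithms: Parameter Counting for Polynomial Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jensen-Shannon generalization bound is finite even for deterministic algorithms, but it need not be small, since one exact real number can encode a whole training set. We ask how large it can be when the algorithm reads its $n$ samples through $p$ exact polynomial statistics of degree $D$. For Gaussian data we prove that the Jensen-Shannon informations of the samples add up to at most $4pD$, whatever the sample size, the dimension and the coefficients. The expected generalization error is therefore at most $\sqrt{8pD/n}$ for every measurable loss with values in $[0,1]$. The result extends to a broad class of densities at a logarithmic cost. The order $\sqrt{p/n}$ is optimal for each degree, and for a single statistic the worst-case total information is $D^{2/3+o(1)}$. The main tool is a dimension-free two-sided estimate for the entropy of a polynomial map of a Gaussian vector.
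\end{abstract}
\begin{IEEEkeywords}
Generalization Error, Jensen-Shannon Information, Deterministic Algorithms, Polynomial Maps
\end{IEEEkeywords}

\section{Introduction}
A learning algorithm is useful only if its performance on the training set carries over to new data. Classical guarantees of this kind rest on the capacity of the loss class~\cite{vapnik} or on the stability of the loss~\cite{bousquet}. Information-theoretic guarantees rest instead on how little the hypothesis reveals about the data, and so they cover all bounded losses at once.

Russo and Zou~\cite{russo} and Xu and Raginsky~\cite{xu} measured this dependence by the mutual information with the training set, which is infinite already for the empirical mean of continuous data. The conditional mutual information of Steinke and Zakynthinou~\cite{steinke} takes its largest possible value in the same example. The usual remedies are to add noise~\cite{pensia} or to exploit regularity of the loss~\cite{asadi}. Bu \textit{et al.}~\cite{bu} passed to individual samples, which handles the Gaussian mean. Aminian, Toni and Rodrigues~\cite{atr} then used auxiliary distributions to obtain a bound in terms of the Jensen-Shannon information, later extended in~\cite{amtr}. They illustrate it on a weighted average of two Gaussian samples. As the weights degenerate, the mutual information bound diverges, while theirs stays bounded.

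That example suggests a question. \emph{Does a noiseless algorithm with few real parameters always have small Jensen-Shannon information, however its coefficients are chosen?} Some restriction is needed, because the digits of all the samples can be interleaved into one number. We answer the question for algorithms that depend on the data through $p$ polynomials of degree $D$:
\begin{enumerate}
\item First, we show that the entropy of a polynomial map of a Gaussian vector equals the expected logarithm of its Jacobian up to $O(pD)$, in every dimension.
\item Second, we deduce that for Gaussian data the Jensen-Shannon informations of all the samples add up to at most $4pD$.
\item Third, we prove the same bound, up to a logarithm, under a mild condition on the data density.
\item Finally, we construct algorithms whose generalization error is at least of order $\min\{1,D^{1/3}\sqrt{p/n}\}$, and we show that the exponent $1/3$ is exact when $p=1$.
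\end{enumerate}

To our knowledge, no bound of this kind that is uniform in the coefficients was available. The closest results concern the law of a polynomial map $f(X)$. Nourdin, Peccati and Swan~\cite{nps} estimate its entropy near the Gaussian regime. Bogachev, Kosov and Zelenov~\cite{bkz} and Kosov and Zhukova~\cite{kz} estimate the regularity of its density. These estimates are dimension-free, but they depend on a nondegeneracy parameter of $f$. Kosov~\cite{kosov} bounds the Jacobian from below by the covariance for pairs in a fixed Wiener chaos. For general polynomials the covariance cannot serve, as the map $(x_1,x_1^2+\varepsilon x_2)$ shows. We work instead on the complex fibers of $f$, using a weighted form of an inequality for complex varieties from Klartag~\cite{klartag}. The idea of running a martingale on the fiber also comes from that paper.

Throughout, logarithms are natural, $h$ is differential entropy, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive universal constants that may change from line to line. Integrals over submanifolds are with respect to their volume measure.

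\section{Problem Formulation}
The training set $S=(Z_1,\dots,Z_n)$ consists of i.i.d.\ samples with law $\mu$ on $\R^k$. We regard it as a vector in $\R^N$, where $N=nk$. An algorithm is a kernel $P_{W|S}$. For a measurable loss $\ell$, its expected generalization error is
\[
\gen=\E\Big[\int\ell(W,z)\,\mu(dz)-\frac1n\sum_{i=1}^n\ell(W,Z_i)\Big].
\]
Let $\JS(P,Q)=\frac12KL(P\|\frac{P+Q}2)+\frac12KL(Q\|\frac{P+Q}2)$ and $\IJS(W;Z_i)=\JS(P_{W,Z_i},P_W\otimes\mu)$. We study the total
\[
\SJS=\sum_{i=1}^n\IJS(W;Z_i).
\]
If the loss is $\sigma$-subgaussian under $\frac12(P_{W,Z_i}+P_W\otimes\mu)$ for all $i$, then \cite[Corollary~1]{atr} and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:atr}
|\gen|\le\frac2n\sum_{i=1}^n\sqrt{2\sigma^2\IJS(W;Z_i)}\le2\sigma\sqrt{2\SJS/n}.
\end{equation}
The divergence $\JS$ obeys data processing, and it is jointly convex and weakly lower semicontinuous. It is at most $\log2$. It is also at most $\frac12KL(P\|Q)$, because the midpoint minimizes $KL(P\|\cdot)+KL(Q\|\cdot)$.

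For integers $p,D\ge1$, we call an algorithm \emph{$(p,D)$-polynomial} if $S\to f(S)\to W$ is a Markov chain for some $f:\R^N\to\R^p$ whose components are polynomials of degree at most $D$. The coefficients of $f$ and the step from $f(S)$ to $W$ are arbitrary.

For a set $A$ of $p$ coordinates, let $\omega_A$ be the corresponding $p\times p$ minor of the derivative $f'$. It is a polynomial of degree at most $q=p(D-1)$. With $\omega=(\omega_A)_A$, the Jacobian at a real or complex point is
\[
J_f(z)=|\omega(z)|=\det\big(f'(z)f'(z)^*\big)^{1/2}.
\]
If $J_f\not\equiv0$ and $X$ is standard Gaussian in $\R^N$, then $f(X)$ has a density and $\log J_f(X)$ is integrable. We then define
\[
K(f)=h(f(X))-\E\log J_f(X)-\tfrac p2\log(2\pi)+p\log D .
\]

\section{Main Results}
We begin with the entropy estimate. Its constants involve neither the number of variables nor the coefficients.

\begin{theorem}\label{thm:entropy}
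Every polynomial map $f:\R^N\to\R^p$ of degree at most $D$ with $J_f\not\equiv0$ satisfies
\[
0\le K(f)\le p\,(3.1D-0.6).
\]
\end{theorem}

The lower bound comes from counting preimages. The upper bound is the substantial part, and it leads to our answer.

\begin{theorem}\label{thm:gauss}
If $\mu$ is Gaussian, with any mean and covariance, then every $(p,D)$-polynomial algorithm satisfies
\[
\SJS\le4pD .
\]
\end{theorem}

Substituting this in \eqref{eq:atr} gives the following bound.

\begin{corollary}\label{cor:gen}
In the setting of Theorem~\ref{thm:gauss}, $|\gen|\le4\sigma\sqrt{2pD/n}$ whenever the loss is $\sigma$-subgaussian as in \eqref{eq:atr}. In particular, $|\gen|\le\sqrt{8pD/n}$ for every measurable loss with values in $[0,1]$.
\end{corollary}

The loss may be discontinuous and the loss class may have infinite VC dimension.

\begin{example}
Let $W=\sum_it_iZ_i$ with scalar Gaussian samples, which for $n=2$ includes the example of~\cite{atr}. Here $I(W;Z_i)=-\frac12\log(1-t_i^2/|t|^2)$ is unbounded in $t$. Thus Theorem~\ref{thm:gauss} fails for mutual information, even when $p=D=1$.
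\end{example}

\begin{example}
If the samples are fair bits, then $W=\sum_i2^iZ_i$ determines $S$, and $\SJS$ is proportional to $n$. Thus some smoothness of $\mu$ is necessary.
\end{example}

Little smoothness is needed. Given $b\ge1$, call a density $\mu$ on $\R^k$ \emph{$b$-regular} if, for every coordinate $l$,
\[
\int z_l^2\,\mu(z)\,dz\le1\qquad\text{and}\qquad\int\operatorname*{ess\,sup}_{z_l}\mu(z)\,dz_{-l}\le b ,
\]
where $z_{-l}$ denotes the other coordinates. The first condition is a normalization. The second holds for every density on $[0,1]^k$ bounded by $b$, and for every distribution convolved with $\mathcal N(0,b^{-2}\Id)$.

\begin{theorem}\label{thm:general}
If $\mu$ is $b$-regular, then every $(p,D)$-polynomial algorithm satisfies $\SJS\le CpD\log(2bnk)$.
\end{theorem}

By analogy with VC bounds for polynomial classes, one might expect the degree to enter only through $\log D$. The next result shows that a power of $D$ is unavoidable, already for the true generalization error.

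\begin{proposition}\label{prop:lower}
For all $n,p,D$ there are a dimension $k$, a $(p,D)$-polynomial algorithm and a loss with values in $[0,1]$ such that, for standard Gaussian data,
\[
\gen\ge c\min\big\{1,D^{1/3}\sqrt{p/n}\big\},\qquad \SJS\ge c\min\{n,pD^{2/3}\}.
\]
\end{proposition}

For each fixed degree, the worst-case generalization error is therefore of exact order $\min\{1,\sqrt{p/n}\}$, and the Jensen-Shannon bound recovers this order. For a single statistic we can also identify the exponent of the degree.

\begin{proposition}\label{prop:one}
If $\mu$ is Gaussian, then every $(1,D)$-polynomial algorithm satisfies $\SJS\le C\,(D\log(eD))^{2/3}$.
\end{proposition}

\section{Proofs}
We write
\[
\phi^m_{y,s}(z)=(2\pi s^2)^{-m/2}e^{-|z-y|^2/(2s^2)} .
\]
The letter $G$ denotes a standard Gaussian vector of $\R^{2N}=\C^N$, independent of all other variables.

\subsection{Proof of Theorem \ref{thm:entropy}}
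By adding a dummy variable we may assume $N>p$. We need four lemmas. The first is a Crofton-type estimate; for $p=1$, part (a) is Kane's bound on Gaussian surface area~\cite{kane}.

\begin{lemma}\label{lem:crofton}
Let $g:\R^M\to\R^p$ be a polynomial map of degree at most $D$ with $J_g\not\equiv0$. Let $y\in\R^M$, $s>0$ and $V_w=\{g=w,\ J_g>0\}$.

(a) For every $w$, $\int_{V_w}\phi^{M-p}_{y,s}\le D^p$.

(b) If $X$ has a density $\nu$ such that $\nu/\phi^M_{y,s}$ is bounded, then
\[
h(g(X))\ge\E\log J_g(X)+\tfrac p2\log(2\pi s^2)-p\log D-KL(\nu\|\phi^M_{y,s}).
\]
\end{lemma}
\begin{proof}
(a) By scaling take $y=0$ and $s=1$. Let $\Gamma$ be an $M\times(p+1)$ standard Gaussian matrix, and consider the map $t\mapsto g(\Gamma t)$ on the unit sphere $\mathbb S^p$. By B\'ezout's theorem, each value has at most $2D^p$ nondegenerate preimages. For fixed $t$, the vector $\Gamma t$ is standard Gaussian and independent of $\Gamma|_{t^\perp}$. Hence, given $\Gamma t$, the Jacobian of this map has mean $\kappa J_g(\Gamma t)$, where $\kappa$ is the mean absolute determinant of a $p\times p$ standard Gaussian matrix. For Borel $\psi\ge0$, the area formula now gives
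\[
\kappa\,\mathrm{vol}(\mathbb S^p)\int\psi(g)\,J_g\,\phi^M_{0,1}\le2D^p\int\psi .
\]
We have $\kappa\,\mathrm{vol}(\mathbb S^p)=2(2\pi)^{p/2}$, so the coarea formula gives (a) for almost every $w$. The integral in (a) is lower semicontinuous in $w$ by the implicit function theorem, so the bound holds for every $w$.

(b) Let $\rho$ be the density of $g(X)$. Given $g(X)=w$, the vector $X$ has density $\nu/(\rho(w)J_g)$ on $V_w$. By Jensen's inequality and (a),
\[
\E\log\frac{\phi^{M-p}_{y,s}(X)\,\rho(g(X))\,J_g(X)}{\nu(X)}\le p\log D .
\]
This is the claim, because $\phi^{M-p}_{y,s}=(2\pi s^2)^{p/2}\phi^M_{y,s}$.
\end{proof}

A real fiber of $f$ can be very small, but a complex fiber cannot. Without the Jacobian terms, the next lemma is the limiting case of \cite[Theorem~1.1]{klartag}.

\begin{lemma}\label{lem:fiber}
Let $V$ be the fiber of $f:\C^N\to\C^p$ over a regular value, and let $m=2N-2p$. For all $x\in V$, $y\in\C^N$ and $s>0$,
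\[
\log\int_V\frac{\phi^m_{y,s}}{J_f}\ge-\E\log J_f(x+sG)-\frac{|x-y|^2}{2s^2}.
\]
\end{lemma}
\begin{proof}
The fiber $V$ is a closed complex submanifold of real dimension $m$, and so it is minimal. Its Laplacian $\Delta_V$, applied to a smooth function on $\C^N$, is therefore the trace of the Hessian over the tangent space. Let $\xi_t$ be Brownian motion on $V$ started at $x$. It is a local martingale in $\C^N$ with quadratic variation $mt$. Hence it does not explode, and $\xi=\xi_{s^2}$ has mean $x$.

First, the density of $\xi$ on $V$ is at most $\phi^m_{x,s}$. This is the heat kernel comparison of Cheng, Li and Yau~\cite{cly}, and we recall the argument. Fix $z_0\in V$ and put $\Psi_\tau=\phi^m_{z_0,\sqrt\tau}$. Differentiation gives $\frac12\Delta_V\Psi_\tau\le\partial_\tau\Psi_\tau$, so $\Psi_{s^2+\varepsilon-t}(\xi_t)$ is a nonnegative supermartingale. Thus $\E\Psi_\varepsilon(\xi)\le\Psi_{s^2+\varepsilon}(x)$, and letting $\varepsilon\to0$ bounds the density at $z_0$.

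Second, put $u_0=\frac12\log(J_f^2+\varepsilon)$ and $u_\tau(z)=\E u_0(z+\sqrt\tau G)$. These functions are smooth and bounded below. They are plurisubharmonic, because $u_0$ is the logarithm of the norm of the holomorphic vector $(\omega,\sqrt\varepsilon)$. The normal space of $V$ is a complex subspace, so the Hessian of $u_\tau$ has nonnegative trace over it. Consequently
\[
\tfrac12\Delta_Vu_\tau\le\tfrac12\Delta u_\tau=\partial_\tau u_\tau .
\]
So $u_{s^2-t}(\xi_t)$ is a supermartingale, and $\E u_0(\xi)\le\E u_0(x+sG)$.

These two facts and Jensen's inequality give
\begin{align*}
\log\int_V\frac{\phi^m_{y,s}}{J_f}
&\ge\log\E\Big[e^{-u_0(\xi)}\frac{\phi^m_{y,s}(\xi)}{\phi^m_{x,s}(\xi)}\Big]
\ge-\E u_0(x+sG)+\frac{\E[|\xi-x|^2-|\xi-y|^2]}{2s^2}.
\end{align*}
The last numerator equals $-|x-y|^2$ since $\E\xi=x$. Now let $\varepsilon\downarrow0$.
\end{proof}

We use the complex fibers to build an auxiliary distribution for $f(X)$.

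\begin{lemma}\label{lem:upper}
Let $X,Y$ be random vectors in $\R^N$ with finite second moments. Suppose that $X$ has a density and that $Y$ is independent of $f(X)$. Then for every $s>0$,
\[
h(f(X))\le\E\log J_f(X+sG)+\frac{\E|X-Y|^2}{2s^2}+\tfrac p2\log(2\pi s^2)+p\log D .
\]
\end{lemma}
\begin{proof}
For $w\in\R^p$ let $V^{\C}_w=\{z\in\C^N:f(z)=w,\ J_f(z)>0\}$, and put
\[
\widehat\rho_y(w)=\int_{V^{\C}_w}\phi^{2N-2p}_{y,s}/J_f .
\]
The union $U$ of these fibers is an open subset of the regular part of the zero set of $\operatorname{Im}f:\R^{2N}\to\R^p$, which is a real polynomial map of degree at most $D$.

Fix $z\in U$, and let $B$ be the inverse of $f'(z)$ on the orthogonal complement of its kernel. The matrix $H=B^*B$ has determinant $J_f(z)^{-2}$. The tangent space of $U$ is $\ker f'(z)\oplus B\R^p$, and the real Gram matrix of the columns of $B$ is $\operatorname{Re}H$. So the coarea Jacobian of $f:U\to\R^p$ is $(\det\operatorname{Re}H)^{-1/2}$. This is at most $J_f(z)$, because $\operatorname{Re}H=\frac12(H+\overline H)$ and $\log\det$ is concave. The coarea formula and Lemma~\ref{lem:crofton}(a) give
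\[
\int_{\R^p}\widehat\rho_y\le\int_U\phi^{2N-2p}_{y,s}=(2\pi s^2)^{p/2}\int_U\phi^{2N-p}_{y,s}\le(2\pi s^2)^{p/2}D^p .
\]
By Gibbs' inequality and the independence of $Y$ and $f(X)$,
\[
h(f(X))\le-\E\log\widehat\rho_Y(f(X))+\tfrac p2\log(2\pi s^2)+p\log D .
\]
The complex critical values of $f$ lie in a proper algebraic subset of $\C^p$, whose real points form a null set. Since $f(X)$ has a density, it is almost surely a regular value. Lemma~\ref{lem:fiber} with $x=X$ and $y=Y$ completes the proof.
\end{proof}

For the rest of this subsection $X,X'$ are independent standard Gaussian vectors in $\R^N$, with law $\gamma$.

\begin{lemma}\label{lem:growth}
$\E\log J_f(X+sG)\le\E\log J_f(X)+q\operatorname{arsinh}s$.
\end{lemma}
\begin{proof}
Put $X(\zeta)=X\cos\zeta+X'\sin\zeta$ and $\theta=\operatorname{arsinh}s$. For real $a$, the vector $X(a)$ has the law of $X$. The vector $X(a+\ii\theta)$ has the law of $X\cosh\theta+\ii X'\sinh\theta$, which is that of $X+sG$. Now $v(e^{\ii\zeta})=e^{\ii q\zeta}\omega(X(\zeta))$ defines a vector-valued polynomial $v$. Since $\log|v|$ is subharmonic, its mean on the circle of radius $e^{-\theta}$ is at most its mean on the unit circle. Taking expectations proves the lemma.
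\end{proof}

We now prove the theorem. Write $T=f(X)$ and $K=K(f)$. Lemma~\ref{lem:crofton}(b) gives $K\ge0$, and $K<\infty$ because $T$ has finite variance. We will find a vector $Y$ for Lemma~\ref{lem:upper} whose distance from $X$ is controlled by $K$ itself.

Let $X_t=e^{-t}X+\sqrt{1-e^{-2t}}X'$. Given $X_t$, the vector $X$ is Gaussian with covariance $(1-e^{-2t})\Id$. Applying Lemma~\ref{lem:crofton}(b) conditionally gives
\begin{equation}\label{eq:noisy}
I(T;X_t)=h(T)-h(T|X_t)\le K-\tfrac p2\log(1-e^{-2t}).
\end{equation}
Let $d_2$ be the quadratic Wasserstein distance. For a law $\nu$ with finite second moment, let $\nu_t$ be its image under the channel $X\mapsto X_t$, and put $\eta(t)=KL(\nu_t\|\gamma)$. Otto and Villani~\cite{ov} showed that the $d_2$-speed of $\nu_t$ is at most $\sqrt{-\eta'(t)}$. Talagrand's inequality~\cite{talagrand} states that $d_2(\nu_t,\gamma)^2\le2\eta(t)$. Hence
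\[
d_2(\nu,\gamma)\le\int_0^{1/2}\sqrt{-\eta'(t)}\,dt+\sqrt{2\eta(1/2)}.
\]
Since $\int_0^{1/2}(2t)^{-1/2}dt=1$, the Cauchy-Schwarz inequality and Fubini's theorem give
\[
d_2(\nu,\gamma)^2\le3\Big(\int_0^{1/2}\sqrt{2t}\,(-\eta'(t))\,dt+\eta(1/2)\Big)=3\int_0^1\eta(r^2/2)\,dr .
\]
Take $\nu=P_{X|T}$, so that $\E\eta(t)=I(T;X_t)$. Given $T$, couple $X$ optimally with a vector $Y$ of law $\gamma$. Then $Y$ is independent of $T$. By \eqref{eq:noisy} and $1-e^{-r^2}\ge r^2e^{-r^2/2}$,
\[
\E|X-Y|^2\le3K+3p\int_0^1\Big(\log\frac1r+\frac{r^2}4\Big)dr=3K+\frac{13}4p .
\]
Lemmas~\ref{lem:upper} and~\ref{lem:growth} with $s=3$ now yield
\[
K\le p(D-1)\operatorname{arsinh}3+\frac K6+\frac{13}{72}p+p\log3+2p\log D .
\]
Using $\operatorname{arsinh}3\le1.82$ and $2\log D\le0.74D$, we get $\frac56K\le p(2.56D-0.53)$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}
The following reductions apply to all our upper bounds on $\SJS$. By data processing we may take $W=T=f(S)$. We may assume $p<n$, since $\SJS\le n\log2$. We may also assume $J_f\not\equiv0$. Indeed, $f+\varepsilon(x_1,\dots,x_p)$ has this property for all small $\varepsilon>0$, and $\JS$ is weakly lower semicontinuous. Finally, Gaussian samples are affine images of standard ones, so in the Gaussian case we may take $\mu$ standard.

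We will prove
\begin{equation}\label{eq:reduction}
\SJS\le K(f)+2p\log2 .
\end{equation}
By Theorem~\ref{thm:entropy}, the right side is at most $p(3.1D+0.8)\le4pD$.

Given $S$, draw a set $A$ of $p$ coordinates with probability $\omega_A(S)^2/J_f(S)^2$. Let $\mathcal E$ be the set of indices of the samples that own a coordinate in $A$, so that $|\mathcal E|\le p$. Let $B$ be a uniformly random subset of $\{1,\dots,n\}\setminus\mathcal E$. Write $J_B$ for the Jacobian of $f$ as a function of the samples outside $B$. Thus $J_B^2$ is the sum of the squared minors that avoid the samples in $B$. It follows that $L=2^nP_{B|S}(B|S)$ satisfies $L\le2^pJ_B^2/J_f^2\le2^p$. Also $I(B;S)\le\E\log L$. Therefore
\begin{equation}\label{eq:select}
\E\log\frac{J_f(S)}{J_B(S)}+I(B;S)\le\frac{p\log2+\E\log L}2\le p\log2 .
\end{equation}
Let $Z_B=(Z_i)_{i\in B}$, and consider
\[
\mathcal D=\E\,KL(P_{Z_B|T,B}\|\mu^{\otimes B})
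\le h(T)-h(T|Z_B,B)+\E\,KL(P_{Z_B|B}\|\mu^{\otimes B}).
\]
Given $(Z_B,B)$, the remaining samples have a bounded density with respect to the standard Gaussian law. Apply Lemma~\ref{lem:crofton}(b) to them. By the chain rule, the divergence term of that lemma and the last term above add up to $I(B;S)$. Together with \eqref{eq:select}, this gives
\[
\mathcal D\le K(f)+p\log2 .
\]

Put $\tau_i=\Pr(i\in\mathcal E)$, so that $\sum_i\tau_i\le p$ and $\Pr(i\in B)=(1-\tau_i)/2$. When $\tau_i<1$, let $Q_i$ be the law of $(T,Z_i)$ given $i\notin\mathcal E$, and let $Q_i^T$ be its first marginal. The law of $(T,Z_i)$ given $i\in B$ is also $Q_i$. Divergence from a product measure is superadditive and $KL$ is jointly convex, so
\[
\mathcal D\ge\sum_i\frac{1-\tau_i}2\,KL(Q_i\|Q_i^T\otimes\mu).
\]
Now split both $P_{T,Z_i}$ and $P_T\otimes\mu$ according to whether $i\in\mathcal E$. Joint convexity and the two upper bounds on $\JS$ give
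\[
\IJS(T;Z_i)\le\tau_i\log2+\frac{1-\tau_i}2\,KL(Q_i\|Q_i^T\otimes\mu).
\]
Summing over $i$ proves \eqref{eq:reduction}. \qed

\subsection{Proof of Theorem \ref{thm:general}}
We use the same reductions, and we may assume $pD\le n$, so that $q\le N$. Put $\Lambda=\log(2bN)$. Regularity says that the supremum of the conditional density of a coordinate $S_l$, given the others, has mean at most $b$. This has two consequences. First, $h(S_l|S_{-l})\ge-\log b$. Second, a set whose sections in direction $l$ have measure at most $\delta$ has probability at most $b\delta$.

For a polynomial $P$ of degree at most $q$, let $[P]_x=\max_\alpha|\partial^\alpha P(x)|$, where $\alpha$ runs over all multi-indices. Taylor's formula gives $[P]_z\le(1+\|z-x\|_1)^q[P]_x$ for complex $x,z$. Fix a set $A$ that maximizes $[\omega_A]_0$. Then
\begin{equation}\label{eq:taylor}
J_f(z)\le N^{p/2}(1+\|z\|_1)^q(1+\|S\|_1)^q\,[\omega_A]_S .
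\end{equation}
We compare $[\omega_A]_S$ with $|\omega_A(S)|$ one derivative at a time, as Kane~\cite{kaneprg} does for Gaussian inputs. Let $v_j$ be the tensor of derivatives of order $j$ of $\omega_A$. Then
\begin{equation}\label{eq:ratios}
[\omega_A]_S\le|\omega_A(S)|\prod_{0\le j<\deg\omega_A}\max\Big\{1,\frac{|v_{j+1}(S)|}{|v_j(S)|}\Big\}.
\end{equation}
If $v$ is a vector-valued polynomial of degree at most $q$ in one real variable, then $\{|v'|>t|v|\}$ is a union of at most $q$ bounded intervals. Markov's polynomial inequality, applied at a maximizer of $|v|$ on the closure of such an interval, shows that its length is at most $2q^2/t$. Since $|v_{j+1}|^2=\sum_l|\partial_lv_j|^2$, a union bound over $l$ gives
\[
\Pr\big(|v_{j+1}(S)|>t|v_j(S)|\big)\le2bN^{3/2}q^3/t .
\]
So each factor of the product in \eqref{eq:ratios} has expected logarithm at most $C\Lambda$. Lemma~\ref{lem:upper} with $X=S$, $Y=0$ and $s=\sqrt N$, combined with \eqref{eq:taylor}, now gives
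\[
h(T)\le\E\log|\omega_A(S)|+CpD\Lambda .
\]
The same estimates show that $\E\log|\omega_A(S)|$ is finite.

Let $S_A$ denote the coordinates in $A$, and $S_{A^c}$ the others. For fixed $S_{A^c}$, each value of the map $S_A\mapsto T$ has at most $D^p$ nondegenerate preimages. By change of variables,
\[
h(T|S_{A^c})\ge h(S_A|S_{A^c})+\E\log|\omega_A(S)|-p\log D .
\]
Moreover $h(S_A|S_{A^c})\ge\sum_{l\in A}h(S_l|S_{-l})\ge-p\log b$. Hence $I(T;S_{A^c})\le CpD\Lambda$.

At most $p$ samples own a coordinate in $A$, and each contributes at most $\log2$ to $\SJS$. The other samples are independent and contained in $S_{A^c}$, so together they contribute at most $\frac12I(T;S_{A^c})$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
We first construct a polynomial $g$ of degree at most $D$ in a standard Gaussian vector $X=(X_0,\dots,X_M)$, and a map $v$ from $\R$ to unit vectors, such that $\xi=\langle v(g(X)),X\rangle$ satisfies
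\begin{equation}\label{eq:gadget}
\E\xi\ge u/10,\qquad\E\xi^2\le2u^2\qquad\text{for some }u\ge cD^{1/3}.
\end{equation}
If $D$ is below a universal constant, take $M=0$, $g(X)=X_0$, $v=\operatorname{sign}$ and $u=1$. Otherwise $g$ will encode the index of the largest coordinate.

For large $M$, define $u$ by $\Pr(X_1>u)=1/(2M)$, so that $u^2\sim2\log M$. Put
\[
L_0=[-3u,u],\qquad L_1=[u+1/(10u),\,u+10/u].
\]
The Chebyshev polynomial of degree $m=\lceil u\rceil$ has value between $1+m^2\varepsilon$ and $\cosh(m\sqrt{2\varepsilon})$ at $1+\varepsilon$. Evaluated at $(x+u)/(2u)$, it therefore maps $L_0$ into $[-1,1]$ and $L_1$ into $[1.05,280]$. Rescale $[-1,280]$ to $[0,1]$, and let $r_0$ be the midpoint of the gap between the two resulting intervals. Compose with the polynomial $r\mapsto\Pr(\mathrm{Bin}(m',r)\ge r_0m')$, where $m'=\lceil C\log M\rceil$. By Hoeffding's inequality, we obtain a polynomial $\chi$ of degree at most $Cu^3$ that is within $1/(4M^2)$ of $0$ on $L_0$ and of $1$ on $L_1$. Choose the largest $M$ with $Cu^3\le D$. Then $u\ge cD^{1/3}$.

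Let $g(X)=\sum_{j=1}^Mj\chi(X_j)$. Let $v(w)$ be the basis vector whose index in $\{0,\dots,M\}$ is nearest to $w$. There are three cases.
\begin{itemize}
\item All of $X_1,\dots,X_M$ lie in $L_0$. Then $|g(X)|\le1/4$ and $\xi=X_0$, so this event contributes zero to $\E\xi$. Its probability tends to $e^{-1/2}>0.60$ as $M\to\infty$.
\item One $X_j$, $j\ge1$, lies in $L_1$, and the other $M-1$ lie in $L_0$. Then $|g(X)-j|\le1/4$ and $\xi=X_j\ge u$. The probability tends to $\frac12e^{-1/2}(e^{-1/10}-e^{-10})>0.27$.
\item The remaining event has limiting probability below $0.13$.
\end{itemize}
In all cases $|\xi|\le\max_j|X_j|$, and $\max_j|X_j|/u\to1$ in $L^2$. So $\liminf\E\xi/u\ge0.14$ and $\limsup\E\xi^2/u^2\le1$, which proves \eqref{eq:gadget}.

Now take $k=p(M+1)$, and split the standard Gaussian vector $\overline Z=n^{-1/2}\sum_iZ_i$ into $p$ blocks. Let $W\in\R^p$ consist of the values of $g$ on the blocks, and let $\xi_1,\dots,\xi_p$ be the corresponding copies of $\xi$. The loss is a bounded correlation test, in the spirit of tracing attacks~\cite{dssuv}:
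\[
\ell(w,z)=\tfrac12\big(1-\sin(\beta\langle\mathbf v(w),z\rangle)\big),\qquad
\mathbf v(w)=p^{-1/2}(v(w_1),\dots,v(w_p)).
\]
Every hypothesis has population risk $1/2$. The vector $Z_i-\overline Z/\sqrt n$ is independent of $\overline Z$ and has covariance $(1-1/n)\Id$. Hence
\[
\gen=\tfrac12e^{-\beta^2(1-1/n)/2}\,\E\sin(\beta\Xi),\qquad\Xi=(pn)^{-1/2}\sum_l\xi_l .
\]
With $\theta=u\sqrt{p/n}$, we have $\E\Xi\ge\theta/10$ and $\E\Xi^2\le2\theta^2$. Choose $\beta=\min\{1,1/(20\theta)\}$. Since $\sin x\ge x-x^2/2$, we get $\E\sin(\beta\Xi)\ge\beta\theta/20$. This proves the bound on $\gen$, and the bound on $\SJS$ follows from \eqref{eq:atr}. \qed

\subsection{Proof of Proposition \ref{prop:one}}
By \eqref{eq:reduction} it suffices to bound $K(f)$ for nonconstant $f$. With $X,X'$ independent and standard Gaussian, let $g(\zeta)=f(X\cos\zeta+X'\sin\zeta)$. Fix $0<a\le1/2$, and put $T=g(0)$, $T'=g(a)$ and $R=\lceil\log|T-T'|\rceil$. Let $F$ be the distribution function of $T$. For each integer $r$,
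\[
\widehat\rho_r(w)=\frac{F(w+e^r)-F(w-e^r)}{2e^r}
\]
is a probability density, and $\widehat\rho_R(T)\ge|F(T)-F(T')|/(2e|T-T'|)$. Writing $H(R)$ for the discrete entropy of $R$, we obtain
\begin{equation}\label{eq:three}
h(T)\le H(R)+h(T|R)\le H(R)+\E\log\frac1{|F(T)-F(T')|}+\E\log|T-T'|+\log(2e).
\end{equation}
We bound the first three terms in turn.

The Carbery-Wright inequality~\cite{cw} states that $\Pr(|P|\le\varepsilon\E|P|)\le CD\varepsilon^{1/D}$ for a nonzero polynomial $P$ of degree at most $D$ in Gaussian variables. Apply it to $P=T-T'$, and use Markov's inequality for the upper tail. This gives $\E\big|R-\log\E|P|\big|\le CD\log(eD)$, and so $H(R)\le C\log(eD)$.

By Gaussian hypercontractivity~\cite{odonnell}, two standard Gaussian vectors with correlation $\cos a$ both fall in a given set of measure $\delta$ with probability at most $\delta^{2/(1+\cos a)}\le\delta^{1+a^2/4}$. If $|F(T)-F(T')|\le\varepsilon\le1$, then these two uniform variables both lie in one of $\lceil1/\varepsilon\rceil$ fixed intervals of length $2\varepsilon$. This has probability at most $8\varepsilon^{a^2/4}$. The second term in \eqref{eq:three} is therefore at most $C/a^2$.

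For the third term, $|T-T'|\le\max_{[0,a]}|g'|$. Since $g'$ is a trigonometric polynomial of degree at most $D$, its modulus is a constant times a product of at most $2D$ factors $|e^{\ii\zeta}-z_j|$. On $[\zeta,\zeta+a]$, each factor grows by a ratio of at most $1+a/|e^{\ii\zeta}-z_j|$. The logarithm of this ratio has mean at most $Ca\log(1/a)$ over $\zeta$, uniformly in $z_j\in\C$. The process $g$ is stationary and $g'(0)=\langle\nabla f(X),X'\rangle$, so
\[
\E\log|T-T'|\le\E\log|g'(0)|+CDa\log(1/a)\le\E\log J_f(X)+CDa\log(1/a).
\]
Altogether $K(f)\le C\big(\log(eD)+a^{-2}+Da\log(1/a)\big)$. Take $a=\frac12(D\log(eD))^{-1/3}$. \qed

\section{Numerical Example}
Consider linear regression with $d$ features, where the features and the response are jointly Gaussian. Run $m$ steps of gradient descent on the squared error, from a fixed initial point and with any fixed step sizes. Each step raises the degree in the data by at most two, so the algorithm is $(d,2m)$-polynomial. For every evaluation loss with values in $[0,1]$, Corollary~\ref{cor:gen} gives
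\[
|\gen|\le4\sqrt{dm/n}.
\]
For $d=50$, $m=10$ and $n=10^6$, this is below $0.09$. No condition on the covariance or on the stability of the iteration is needed. By comparison, the constant bound of \cite[Proposition~1]{atr} equals $\sqrt{2\log2}\approx1.18$.

Exact least squares, ridge regression and the lasso are functions of the empirical second moments. They are therefore $((d+1)(d+2)/2,\,2)$-polynomial, and for the same $d$ and $n$ we obtain $|\gen|<0.15$.

\section{Conclusion}
For Gaussian data, $p$ exact polynomial statistics of bounded degree carry $O(p)$ Jensen-Shannon information about the individual samples in total, and the same holds up to a logarithm for regular densities. In the Gaussian case the Jensen-Shannon bound thus gives the optimal parameter-counting rate for these algorithms, with no noise, quantization or continuity of the loss. We have not determined the exponent of the degree for $p>1$: the worst-case total lies between $cpD^{2/3}$ and $4pD$. It also remains open whether a bound linear in $p$ holds for estimators that are defined only implicitly by $p$ polynomial equations.

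\end{document}
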